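# An Elementary Proof of the PAC Bound for Support Set Estimation with Christoffel Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devonport, Yang, El Ghaoui, and Arcak estimate a reachable set, or the support of any random variable, by a sublevel set of a kernelized empirical inverse Christoffel function. Their main theorem certifies the accuracy of every iterate of their algorithm. We give a short, self-contained proof of that theorem. After reducing to distributions with finite support, we show that any data set yielding a false certificate is at least $1/\delta$ times more likely under a second sampler than under the true one. The argument needs no Gaussian process theory, no appeal to the PAC-Bayes theorem, and no union bound over iterations. It also gives slightly more: the certificate holds at all sample sizes at once, its iteration penalty can be deleted, and the noise parameter may depend on the data.

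**Key words.** Data-driven reachability, support estimation, PAC bounds, Christoffel functions

## 1. Introduction

The safety of an uncertain dynamical system can be checked by enclosing the states that it can reach. When the system is available only as a simulator or an experiment, the enclosure must be built from sampled trajectories, and it may miss part of the reachable set. One then asks for a Probably Approximately Correct (PAC) bound, which limits the missed probability mass with high confidence. If samples are collected until the bound is small enough, the bound must also remain valid at a sample size chosen by the data.

Such bounds have been obtained from scenario optimization, conformal prediction, and holdout sets; these approaches are compared in [7]. Sublevel sets of empirical inverse Christoffel functions are attractive estimators because they can follow nonconvex supports [9] and have a kernel form [2]. Tebjou *et al.* [14] calibrate them by conformal prediction. Devonport *et al.* [5] instead give an iterative algorithm that uses the same samples to build the kernelized estimate and to certify it. Their main result, [5, Theorem 3.6], states that all of its certificates are correct with probability at least $1-\delta$.

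The proof in [5] represents the inverse Christoffel function as the posterior variance of a Gaussian process. It then invokes the PAC-Bayes theorem [11, 13] and Seeger's formula for the divergence between two Gaussian processes [13], passes from a random set to a deterministic one, and takes a union bound over iterations. The last step is incomplete as written (Remark 3.4). The shortest repair we know from the literature is to substitute the time-uniform PAC-Bayes bound of Jang *et al.* [8], which rests in turn on a regret bound for a betting algorithm and a martingale maximal inequality. Chugg *et al.* [4] give a general theory of such bounds.

This paper proves the theorem by comparing the probabilities of a single finite sequence under two samplers. A resampling step first makes the support finite, so that one Gaussian vector replaces the Gaussian processes. The comparison then takes a beta integral, one use of Jensen's inequality, and the binomial theorem. All iterations are handled together by adding the probabilities of disjoint events.

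The individual devices are not new. The Gaussian random sets and the constant $1-F_1(1)$ come from [5]. The Jensen step is the change of measure that underlies PAC-Bayes bounds [3, 13]. Averaging a Bernoulli likelihood over a uniform parameter to obtain a bound for all sample sizes goes back to Ville [15] and Robbins [12], and [4, 8] combine such mixtures with a change of measure. The comparison of sampling with and without replacement is familiar from [6]. Our contribution is a complete proof assembled from the elementary, finite-dimensional forms of these ideas.

### 1.1. List of Symbols

| Symbol | Definition |
|---|---|
| $P_X$, $P_X^N$ | Law of $X$, and of $N$ independent and identically distributed (iid) copies |
| $D$ | A finite data sequence $(x_1,\dots,x_N)$ |
| $k$, $K$, $k_D$ | Kernel, Gramian $K_{ij}=k(x_i,x_j)$, and vector $(k_D(x))_j=k(x_j,x)$ |
| $\sigma$, $\eta$ | Noise parameter ($\sigma_0$ in [5]) and threshold, both positive |
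| $C_D$ | Kernelized empirical inverse Christoffel function |
| $F_1$, $q$ | Chi-square distribution function with one degree of freedom; $q=1-F_1(1)\approx0.317$ |
| $D_{\rm ber}(a\Vert b)$ | $a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$, with $0\log0=0$ |

## 2. Preliminaries

### 2.1. Reachability as Support Estimation

Randomize the initial state and the disturbance of a system, and let $X$ be its state at the final time. The accuracy of a reachable set estimate $c$ is measured by $P_X(c)$. The dynamics play no further part, so we let $X$ be any random variable with values in a Borel set $\mathcal X\subseteq\mathbb R^n$.

**Problem 1.** Given $\delta\in(0,1)$ and a stream of iid samples of $X$, compute sets $c^i$ and numbers $\epsilon^i$ such that, with probability at least $1-\delta$, the inequality $P_X(c^i)\ge1-\epsilon^i$ holds for every $i$.

### 2.2. Kernelized Christoffel Functions

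Let $k:\mathcal X\times\mathcal X\to\mathbb R$ be measurable and symmetric, with all Gramians positive semidefinite. For data $D=(x_1,\dots,x_N)$, let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $K$, and define

$$
C_D(x)=k(x,x)-k_D(x)^\top(\sigma^2I+K)^{-1}k_D(x),
\qquad
\Delta_D=\sum_{j=1}^N h(\lambda_j/\sigma^2),
\tag{2.1}
$$

where $h(u)=\frac12\big(\log(1+u)+\frac1{1+u}-1\big)$. The function $h$ increases on $[0,\infty)$ from $h(0)=0$. For invertible $K$, the number $\Delta_D$ is the Kullback–Leibler divergence $D_{KL}\big(\mathcal N(0,(K^{-1}+\sigma^{-2}I)^{-1})\,\Vert\,\mathcal N(0,K)\big)$ used in [5], written in terms of eigenvalues.

On any finite set containing the data, factoring the Gramian gives $k(x,y)=z(x)^\top z(y)$ with $z(x)\in\mathbb R^d$ for some $d$. Put $Z=[z(x_1)\ \cdots\ z(x_N)]$, so that $K=Z^\top Z$, and let

$$
\Sigma=(I+\sigma^{-2}ZZ^\top)^{-1}=I-Z(\sigma^2I+K)^{-1}Z^\top ,
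$$

the second form being the matrix inversion lemma. For $x$ in the finite set,

$$
C_D(x)=z(x)^\top\Sigma z(x),
\qquad
\Delta_D=\tfrac12(\operatorname{tr}\Sigma-d-\log\det\Sigma).
\tag{2.2}
$$

The formula for $\Delta_D$ holds because $ZZ^\top$ and $Z^\top Z$ have the same nonzero eigenvalues. The formula for $C_D$ shows in particular that $C_D\ge0$.

## 3. Certified Christoffel Estimators of Support

The certificate of [5] is computed from

$$
\hat r_D=\frac1N\sum_{j=1}^N\Big(1-F_1\big(\eta/C_D(x_j)\big)\Big),
\tag{3.1}
$$

$$
\bar r_D=\sup\Big\{\beta\in[0,1):\ N D_{\rm ber}(\hat r_D\Vert\beta)\le\Delta_D+\log\frac{N+1}{\delta}\Big\},
\tag{3.2}
$$

with the convention $F_1(\eta/0)=1$. The set in (3.2) contains $\hat r_D$, so $\bar r_D\ge\hat r_D\ge0$. When $D$ consists of the first $N$ terms of an iid stream $x_1,x_2,\dots$, we write $C_N,\Delta_N,\hat r_N,\bar r_N$.

> **Algorithm 3.1** (Algorithm 3.2 of [5]).
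>
> Inputs: $k$, $\sigma$, $\eta$; parameters $\epsilon,\delta\in(0,1)$; initial sample size $N_0$; batch size $N_b$.
>
> For $i=1,2,\dots$:
>
> 1. Extend the data to $N=N_0+iN_b$ samples, and set $C^i=C_N$.
> 2. Set $\epsilon^i=\dfrac1q\Big(\bar r_N+\dfrac2N\log\dfrac{\pi^2i^2}{6\delta}\Big)$.
> 3. If $\epsilon^i\le\epsilon$, stop and return $\{x:C^i(x)\le\eta\}$.

### 3.1. PAC Analysis by Comparison of Samplers

The analysis has three steps. We first reduce to distributions with finite support. We then construct a second sampler that favors every data set with a false certificate. Finally, we sum over the data sets at which a certificate fails for the first time.

**Theorem 3.1.** *Let $\eta>0$ and $\delta\in(0,1)$. Let $\sigma$ be a positive constant or, more generally, a positive measurable function of the data $D$. Then*

$$
\mathbb P\Big(\forall N\ge1,\ \ P_X(\{x:C_N(x)\le\eta\})\ge1-\bar r_N/q\Big)\ge1-\delta .
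\tag{3.3}
$$

*Consequently, the iterates of Algorithm 3.1 satisfy*

$$
\mathbb P\Big(\forall i\ge1,\ \ P_X(\{x:C^i(x)\le\eta\})\ge1-\epsilon^i\Big)\ge1-\delta ,
\tag{3.4}
$$

*and on this event any set returned by the algorithm has probability mass at least $1-\epsilon$.*

The second assertion is [5, Theorem 3.6].

Call a finite sequence $D$ *misleading for $P_X$* if

$$
q\,P_X(C_D>\eta)>\bar r_D .
\tag{3.5}
$$

Thus (3.3) says that an iid stream has a misleading prefix with probability at most $\delta$. We use two lemmas, both proved in Appendix A.

**Lemma 3.2.** *If (3.3) holds whenever $P_X$ has finite support, then it holds for every $P_X$.*

Suppose then that $P_X$ has finite support $S$. Factor $k(x,y)=z(x)^\top z(y)$ on $S$, and for $w\in\mathbb R^d$ put

$$
A_w=\{x\in S:(w^\top z(x))^2>\eta\}.
$$

The *second sampler* begins by drawing, once and independently, $w\sim\mathcal N(0,I)$ and $\theta$ uniform on $[0,1]$. Given these, it produces independent terms. Each is drawn from $P_X(\cdot\mid A_w)$ with probability $\theta$, and from $P_X(\cdot\mid S\setminus A_w)$ otherwise. If the selected set is empty, the term is a dummy symbol outside $S$. Let $\nu(D)$ be the probability that the resulting stream begins with $D$.

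**Lemma 3.3.** *If $D\in S^N$ is misleading for $P_X$, then $P_X^N(D)\le\delta\,\nu(D)$.*

*Proof of Theorem 3.1.* By Lemma 3.2, it suffices to prove (3.3) for a finite support $S$. Let $\mathcal M$ be the set of misleading sequences of points of $S$ that have no shorter misleading prefix. A stream begins with at most one member of $\mathcal M$, whichever sampler produced it. Lemma 3.3 therefore gives

$$
\mathbb P(\text{some prefix is misleading})=\sum_{D\in\mathcal M}P_X^{|D|}(D)\le\delta\sum_{D\in\mathcal M}\nu(D)\le\delta .
$$

This proves (3.3). Since $\pi^2i^2/(6\delta)>1$, we have $\epsilon^i\ge\bar r_N/q$ at every iteration, and (3.4) follows. The algorithm stops only when $\epsilon^i\le\epsilon$, which gives the last claim. ∎

*Remark 3.4.* The union bound in [5] allots iteration $i$ the failure probability $\delta_i=6\delta/(\pi^2i^2)$, although $\bar r=\bar r(\delta)$ is computed with $\delta$. The fixed-sample bound would justify this if $\bar r(\delta_i)\le\bar r(\delta)+\frac2N\log\frac1{\delta_i}$, but that inequality can fail. Indeed, fix $\hat r\in(0,1)$, $\Delta$, $i$, and $\delta$, and let $N\to\infty$. Then $\bar r-\hat r$ has order $\sqrt{(\log N)/N}$, and differentiating the equation that defines $\bar r$ gives

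$$
\frac{\partial\bar r}{\partial\log(1/\delta)}=\frac{\bar r(1-\bar r)}{N(\bar r-\hat r)}.
$$

Hence $\bar r(\delta_i)-\bar r(\delta)$ has order $(N\log N)^{-1/2}$, which is not $O(1/N)$. Theorem 3.1 shows that the statement in [5] is nevertheless true, even without the added term.

### 3.2. PAC Analysis: the Polynomial Case

Let $z_m(x)$ be the vector of monomials of degree at most $m$. For $\sigma_0>0$, let $\hat M=\sigma_0^2I+\frac1N\sum_jz_m(x_j)z_m(x_j)^\top$. The polynomial algorithm [5, Algorithm 3.3] is Algorithm 3.1 with $C_N$ replaced by $z_m^\top\hat M^{-1}z_m$ and $\Delta_N$ replaced by

$$
\Delta'_N=D_{KL}\big(\mathcal N(0,(\sigma_0^2I+\hat M)^{-1})\,\Vert\,\mathcal N(0,\sigma_0^{-2}I)\big).
$$

Because Theorem 3.1 lets $\sigma$ vary with $N$, this case needs no separate construction.

**Corollary 3.5.** *The iterates of the polynomial algorithm satisfy (3.4).*

*Proof.* Take $z=z_m/\sigma_0$ and $\sigma^2=N$. Then $\Sigma=\sigma_0^2\hat M^{-1}$, and (2.2) gives $C_N=z_m^\top\hat M^{-1}z_m$. If $u_1,\dots,u_d$ are the eigenvalues of $\sigma^{-2}ZZ^\top$, then $\Delta'_N=\sum_lh(1+u_l)\ge\sum_lh(u_l)=\Delta_N$. Enlarging $\Delta_N$ can only enlarge $\bar r_N$, so Theorem 3.1 applies. ∎

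### 3.3. PAC Analysis: the Small-Noise Case

When $\sigma$ is constant and small relative to the threshold, even the Gaussian vector can be avoided. Each new sample outside the current estimate raises $\Delta_N$ by a fixed amount, while the estimate itself only grows. The next result combines these two observations. Its proof, in Appendix B, adapts the determinant potential used for linear bandits [1] and online-to-batch conversion [10]. It is not needed for Theorem 3.1.

**Proposition 3.6.** *Let $\sigma$ be constant, and put $\gamma=1-e^{-h(\eta/\sigma^2)}$. With probability at least $1-\delta$, for all $N\ge1$,*

$$
\gamma\,P_X(C_N>\eta)\ \le\ 1-\exp\Big(-\frac{\Delta_N+\log(1/\delta)}N\Big)\ \le\ \bar r_N .
\tag{3.6}
$$

If $\eta\ge4\sigma^2$, then $\gamma\ge1-e^{-h(4)}>0.33>q$, so (3.6) sharpens (3.3) in that range. It does not replace the general proof, since $\gamma\to0$ as $\eta/\sigma^2\to0$.

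## 4. Conclusion

The guarantee of [5] follows from one comparison: a misleading data set is at least $1/\delta$ times more likely under the second sampler than under the true one. That sampler does not depend on the sample size or the noise parameter, so the data may choose both at no cost. For small noise, a separate argument also reduces the factor $1/q\approx3.15$ to $1/\gamma$, which tends to $1$ as $\eta/\sigma^2\to\infty$.

The second sampler does depend on the kernel and the threshold, which must therefore be fixed in advance. Finding the smallest penalty for choosing them from the data is a natural next question.

## Appendix A. Proofs of the Lemmas in Section 3.1

*Proof of Lemma 3.2.* Fix $T\le M$. Let $P_M$ be the empirical measure of $x_1,\dots,x_M$, and let $E_M$ be the event that $(x_1,\dots,x_T)$ has a prefix misleading for $P_M$.

Draw indices $J_1,\dots,J_T$ uniformly from $\{1,\dots,M\}$, independently of each other and of the data. Given $x_1,\dots,x_M$, the sequence $(x_{J_1},\dots,x_{J_T})$ is iid from the finitely supported $P_M$. By hypothesis, it has a prefix misleading for $P_M$ with probability at most $\delta$. Conditionally on any choice of distinct indices, this event has probability $\mathbb P(E_M)$, because permuting $x_1,\dots,x_M$ changes neither their joint law nor $P_M$. The indices are distinct with probability at least $1-T^2/M$, so

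$$
(1-T^2/M)\,\mathbb P(E_M)\le\delta .
$$

Now let $M\to\infty$. Conditionally on $x_1,\dots,x_T$, the strong law of large numbers gives $P_M(C_N>\eta)\to P_X(C_N>\eta)$ almost surely for each $N\le T$. Inequality (3.5) is strict, and its right side depends only on $D$. Hence a prefix misleading for $P_X$ is almost surely misleading for $P_M$ for all large $M$. By Fatou's lemma, such a prefix of length at most $T$ occurs with probability at most $\liminf_M\mathbb P(E_M)\le\delta$. Let $T\to\infty$. ∎

*Proof of Lemma 3.3.* Fix a misleading $D\in S^N$; this also fixes $\sigma$ and $\Sigma$. Define three functions of $w$:

$$
p=P_X(A_w),\qquad s=\#\{j\le N:x_j\in A_w\},\qquad b=\binom Ns p^s(1-p)^{N-s},
$$

with $0^0=1$. They take finitely many values. Also $b>0$, since $p=0$ forces $s=0$ and $p=1$ forces $s=N$. Write $\mathbb E_I$ and $\mathbb E_\Sigma$ for expectation over $w\sim\mathcal N(0,I)$ and $w\sim\mathcal N(0,\Sigma)$.

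Given $w$ and $\theta$, the second sampler begins with $D$ with probability $P_X^N(D)\binom Ns\theta^s(1-\theta)^{N-s}/b$. Since $\int_0^1\binom Ns\theta^s(1-\theta)^{N-s}\,d\theta=1/(N+1)$,

$$
\frac{\nu(D)}{P_X^N(D)}=\frac{\mathbb E_I[1/b]}{N+1}.
\tag{A.1}
$$

The density $L$ of $\mathcal N(0,\Sigma)$ relative to $\mathcal N(0,I)$ satisfies $2\log L=w^\top w-w^\top\Sigma^{-1}w-\log\det\Sigma$. Thus $\mathbb E_\Sigma[\log L]=\Delta_D$ by (2.2), and Jensen's inequality gives

$$
\log\mathbb E_I[1/b]=\log\mathbb E_\Sigma[1/(bL)]\ge\mathbb E_\Sigma[-\log b]-\Delta_D .
\tag{A.2}
$$

When $w\sim\mathcal N(0,\Sigma)$, (2.2) also gives $w^\top z(x)\sim\mathcal N(0,C_D(x))$. So $x\in A_w$ with probability $1-F_1(\eta/C_D(x))$. This is always less than $1$, and it is at least $q$ when $C_D(x)>\eta$. Summing over the data and averaging over $P_X$, respectively, we obtain

$$
\mathbb E_\Sigma[s]=N\hat r_D,
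\qquad
1>r:=\mathbb E_\Sigma[p]\ge q\,P_X(C_D>\eta)>\bar r_D .
$$

Put $\alpha_1=\hat r_D/r$, $\alpha_0=(1-\hat r_D)/(1-r)$, and $t=\alpha_1p+\alpha_0(1-p)$, so that $\mathbb E_\Sigma[t]=1$. The number $b\,\alpha_1^s\alpha_0^{N-s}$ is one term of the binomial expansion of $t^N$. Therefore

$$
b\,\alpha_1^s\alpha_0^{N-s}\le t^N\le e^{N(t-1)} .
$$

Take logarithms and apply $\mathbb E_\Sigma$. (If $\hat r_D=0$, then $s=0$ almost surely and $\alpha_1^s=1$.) The result is

$$
\mathbb E_\Sigma[-\log b]\ge N D_{\rm ber}(\hat r_D\Vert r)>\Delta_D+\log\frac{N+1}\delta ,
\tag{A.3}
$$

where the last inequality holds because $r$ exceeds the supremum in (3.2). Combining (A.1), (A.2), and (A.3) gives $\nu(D)/P_X^N(D)>1/\delta$. ∎

## Appendix B. Proof of the Result in Section 3.3

We use Ville's inequality [15]: a nonnegative supermartingale $(W_N)$ with $W_0=1$ satisfies $\mathbb P(\exists N:W_N\ge1/\delta)\le\delta$.

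*Proof of Proposition 3.6.* Set $C_0(x)=k(x,x)$, $\Delta_0=0$, and $\mu_N=P_X(C_N>\eta)$. Factor $k$ on $\{x,x_1,\dots,x_N\}$ for an arbitrary $x$, and let $\Sigma_j$ be the matrix $\Sigma$ for the first $j$ samples, with $\Sigma_0=I$. With $\zeta=z(x_N)$ and $u=C_{N-1}(x_N)/\sigma^2$, the rank-one update formulas read

$$
\Sigma_N=\Sigma_{N-1}-\frac{\Sigma_{N-1}\zeta\zeta^\top\Sigma_{N-1}}{\sigma^2(1+u)},
\qquad
\det\Sigma_N=\frac{\det\Sigma_{N-1}}{1+u}.
$$

The first gives $C_N\le C_{N-1}$, hence $\mu_N\le\mu_{N-1}$. Since $\Sigma_{N-1}^2\preceq\Sigma_{N-1}$, it also shows that the trace falls by at most $u/(1+u)$. By (2.2), it follows that $\Delta_N-\Delta_{N-1}\ge h(u)\ge0$.

Given the first $N-1$ samples, $u>\eta/\sigma^2$ with probability $\mu_{N-1}$. The conditional mean of $e^{-(\Delta_N-\Delta_{N-1})}$ is therefore at most $1-\gamma\mu_{N-1}$, and

$$
W_N=e^{-\Delta_N}\Big/\prod_{j=0}^{N-1}(1-\gamma\mu_j)
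$$

is a nonnegative supermartingale with $W_0=1$. By Ville's inequality and the monotonicity of $\mu_j$, with probability at least $1-\delta$ we have $\delta e^{-\Delta_N}\le(1-\gamma\mu_N)^N$ for all $N$. This is the first inequality in (3.6).

For the second, let $\beta$ be the middle expression in (3.6). If $\beta\le\hat r_N$, then $\beta\le\bar r_N$. Otherwise

$$
N D_{\rm ber}(\hat r_N\Vert\beta)\le-N\log(1-\beta)=\Delta_N+\log(1/\delta),
$$

so $\beta$ belongs to the set in (3.2). ∎
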